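# A Short Proof of Source Separation by Hierarchical Constant Modulus Criteria for Noise-Free MIMO Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Touzni, Fijalkow, Larimore, and Treichler showed that the minima of a hierarchy of constant modulus (CM) criteria, linked by a large enough decorrelation penalty, restore distinct sources exactly. We give a short, self-contained proof in their setting: a noise-free, left-invertible convolutional mixture of independent, i.i.d., sub-Gaussian sources. At each stage, the criterion is a quadratic polynomial in the tap energies of the overall response. One identity and one inequality then classify its stationary points, without computing a Hessian. The proof covers real and circular complex sources, and gives the smallest penalty weight for which the conclusion holds. For real sources and any larger weight, we deduce that the mean differential equation of the adaptive algorithm converges to separating filters from almost every initialization.**

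***Index Terms*—Blind deconvolution, constant modulus criterion, local minima, multiple-input/multiple-output systems, source separation.**

## I. INTRODUCTION

### A. Problem Formulation

When several users transmit over a multipath channel, each sensor of the receiver observes delayed copies of all their signals. Blind deconvolution seeks filters that isolate these signals without a training sequence. Two failures must be excluded. A filter may settle on a mixture of sources or delays, and two filters may settle on the same source.

Touzni *et al.* [1] exclude both by giving each filter its own criterion. The $k$th filter minimizes the CM cost [2], [3] plus a penalty on its correlation with the first $k-1$ outputs. Their main result [1, Lemma 3] classifies the stationary points and concludes that the minima restore distinct sources. Our purpose is to prove this result more simply.

### B. Data Model

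We observe $P$ sources on $L$ sensors through

$$y(n)=\sum_{i=1}^{P}\sum_{m=0}^{d_i}h_i[m]\,s_i(n-m). \tag{1}$$

Let $H(q)$ be the $L\times P$ matrix with columns $h_i(q)=\sum_m h_i[m]q^m$. Signals, channels, and filters are either all real or all complex. We put $\gamma=3$ in the real case and $\gamma=2$ in the complex case. The assumptions are numbered as in [1].

- **A1)** $L>P$.
- **A2)** $H(q)$ has rank $P$ for every $q\in\mathbb C$.
- **A3)** The leading coefficients $h_1[d_1],\dots,h_P[d_P]$ are linearly independent.
- **A4)** Each source is i.i.d. with zero mean and positive variance, and $E s_i^2=0$ in the complex case. Its kurtosis $\rho_i=E|s_i|^4/(E|s_i|^2)^2$ satisfies $\rho_i<\gamma$.
- **A5)** The $P$ source sequences are independent.
- **A6)** Noise is omitted from (1), as it is in the analysis of [1].
- **A7)** Each filter uses $N\ge\max(1,d_1+\dots+d_P)$ samples per sensor.
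- **A8)** The penalty weight in (3) satisfies $\beta\ge 2\max_i\rho_i$.

Assumptions A1)–A7) hold throughout. Assumption A8) expresses, in our normalization, the requirement of [1] that a source already selected leave no separating stationary point. We use it only where stated. Absorbing the source amplitudes into $H$, we take $E|s_i|^2=1$.

### C. Related Work

*1) Gradient and Hessian Methods:* The classical analysis of the CM cost solves for the stationary points and then tests them; see [4] for one source and [5] for several. The proof in [1] follows this plan. It solves the gradient equations, computes the Hessian block by block, and extracts $2\times2$ submatrices with negative determinant. Related cross-correlation criteria [6] have been analyzed through their error surfaces [7], [8] and by computer algebra [9]. That literature includes bounds on the penalty weight, and we claim no priority for the value $4/3$ found below for binary sources.

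*2) Energy Methods:* Comparing tap energies at fixed output power goes back at least to Shalvi and Weinstein [10]. The simplest form of this idea known to us is the hidden convexity argument of Belkin, Rademacher, and Voss [11], [12]. Squaring the coordinates maps the sphere to a simplex, on which a strictly convex contrast has local maxima only at vertices. Their theorem concerns one contrast on a sphere, without quadratic terms, so it does not cover the penalized criteria of [1]. Moving mass between two coordinates of a quadratic form is also the device of Motzkin and Straus [13].

We borrow this change of variables and observe that it makes the hierarchical penalty *linear*. The same two-tap transfer then excludes both mixtures and repeated sources, at every stage. We need no reduction to a sphere, no Hessian, and no formula for the mixed stationary points.

Two labels in [1, Lemma 3] need correction. The zero response is not always a maximum, and the separating minima need not all be global when the kurtoses differ. We prove the exact conditions for both. The separation statement is unaffected.

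### D. Organization

Sections II and III introduce the overall response and the criteria. Section IV expresses the criteria in tap energies, and Section V proves the theorem. Section VI gives examples, and Section VII concludes. The appendices treat channel invertibility and the mean dynamics.

## II. CHANNEL INVERTIBILITY

Stack $y(n),\dots,y(n-N+1)$ into a vector $Y(n)$. By (1), $Y(n)=\mathcal H S(n)$, where $\mathcal H$ is the convolution matrix and $S(n)$ has entries

$$S_a(n)=s_i(n-\nu),\qquad a=(i,\nu),\quad 1\le i\le P,\quad 0\le\nu<N+d_i .$$

We call $a$ a *tap* and write $\rho_a=\rho_i$. A filter $g$ has output

$$z(n)=g^TY(n)=\sum_a f_aS_a(n),\qquad f=\mathcal H^Tg. \tag{2}$$

The vector $f$ is its *overall response*. Tap $a$ is *active* if $f_a\ne0$.

**Definition 1:** A filter is *separating* if it has exactly one active tap $(i,\nu)$. It then *selects* source $i$.

**Lemma 1:** Under A2), A3), and A7), $\mathcal H$ has full column rank.

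*Proof:* This is classical [14]. Appendix A gives a proof. ∎

The map $g\mapsto f$ is therefore linear and onto, hence open. For any smooth function of $f$, stationary points, local minima, and local maxima correspond under this map. We may thus work with $f$ as a free variable. We use nothing else about the channel.

## III. HIERARCHICAL CRITERIA

### A. Cost Function Definition

Fix $r>0$, $\beta>0$, and $M\ge N-1+\max_i d_i$. For filters $g_1,\dots,g_K$ with $K\le P$ and outputs $z_1,\dots,z_K$, the criteria of [1] are

$$\Phi_k=E\big(|z_k(n)|^2-r\big)^2+\beta\sum_{l<k}\ \sum_{|m|\le M}\Big|E\big[z_k(n)\overline{z_l(n-m)}\big]\Big|^2. \tag{3}$$

**Definition 2:** The family $(g_1,\dots,g_K)$ is a *hierarchical minimum* if each $g_k$ is a local minimum of $\Phi_k$ with $g_1,\dots,g_{k-1}$ fixed.

A *saddle* is a stationary point that is neither a local minimum nor a local maximum.

### B. Adaptive Optimization

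The algorithm of [1] updates all filters simultaneously, using estimates of the gradients of (3). Its mean differential equation uses the exact gradients:

$$\dot g_k=-\nabla_{g_k}\Phi_k,\qquad k=1,\dots,K. \tag{4}$$

## IV. EXTREMA ANALYSIS

We argue by induction on $k\le P$. Through Section V-B, suppose that

$$z_l(n)=\epsilon_l\sqrt{r/\rho_{i_l}}\;s_{i_l}(n-\nu_l),\qquad |\epsilon_l|=1, \tag{5}$$

for all $l<k$, where the $(i_l,\nu_l)$ are taps and the $i_l$ are distinct. This hypothesis is empty for $k=1$.

Call a tap *old* if its source is among $i_1,\dots,i_{k-1}$, and *new* otherwise. A new tap exists because $k\le P$.

### A. The Criterion in Tap Energies

**Proposition 1:** Let $f$ be the response of $g_k$ and put $u_a=|f_a|^2$. Then $\Phi_k$ equals

$$J=r^2+\sum_a\big(\rho_au_a^2-2b_au_a\big)+\gamma\sum_{a\ne c}u_au_c, \tag{6}$$

where the last sum is over ordered pairs and

$$b_a=\begin{cases}r, & a\text{ new},\\[2pt] r\big(1-\beta/(2\rho_a)\big), & a\text{ old}.\end{cases}$$

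*Proof:* The $S_a(n)$ are independent and centered, with unit variance, so $E|z_k|^2=\sum_a u_a$. In the expansion of $E|z_k|^4$, a term vanishes if some index occurs only once. Four equal indices contribute $\sum_a\rho_au_a^2$. Each of the three pairings contributes $\sum_{a\ne c}u_au_c$, except that one pairing vanishes in the complex case because $ES_a^2=0$. This gives the CM term.

By (5), the $(l,m)$ summand in the penalty is $r/\rho_{i_l}$ times the energy of tap $(i_l,\nu_l+m)$, or zero if there is no such tap. By the choice of $M$, each old tap occurs exactly once. The penalty is therefore $\beta r\sum_{a\text{ old}}u_a/\rho_a$. ∎

### B. Stationary Points

Put

$$\lambda_a=\frac12\frac{\partial J}{\partial u_a}=\rho_au_a+\gamma\sum_{c\ne a}u_c-b_a .$$

The gradient of $J$ in $f_a$ is $4\lambda_af_a$, where $\mathbb C$ is identified with $\mathbb R^2$. Hence

$$f\text{ is stationary}\iff\lambda_a=0\text{ for every active tap }a. \tag{7}$$

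The separation theorem needs only (6) and (7). For completeness, we also recover the explicit description of the stationary points.

**Proposition 2:** For a nonempty set $T$ of taps, put

$$\kappa_a=\gamma-\rho_a,\qquad U_T=\frac{\sum_{a\in T}b_a/\kappa_a}{\gamma\sum_{a\in T}1/\kappa_a-1}.$$

A response with active set $T$ is stationary if and only if $u_a=(\gamma U_T-b_a)/\kappa_a$ for all $a\in T$. Under A8), such a response exists if and only if every tap of $T$ is new.

*Proof:* The denominator is positive because $0<\kappa_a<\gamma$. With $U=\sum_a u_a$, condition (7) reads $u_a=(\gamma U-b_a)/\kappa_a$ on $T$, and summing gives $U=U_T$. Conversely, the stated energies sum to $U_T$, so they satisfy (7).

Under A8), an old tap has $b_a\le0$, so $\lambda_a>0$ if it is active. If every tap of $T$ is new, the stated energies are positive, since $\gamma U_T-r=r/(\gamma\sum_T1/\kappa_a-1)$. ∎

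## V. STABILITY ANALYSIS

### A. Stability Conditions

We read two relations from (6). First, move energy $t\in[0,u_a]$ from a tap $a$ to another tap $c$. This can be done along a continuous path in $f$, by keeping the phases fixed and choosing any phase for an inactive tap. The change in $J$ is exactly

$$\Delta J=2(\lambda_c-\lambda_a)\,t-(2\gamma-\rho_a-\rho_c)\,t^2. \tag{8}$$

By A4), **this transfer lowers $J$ whenever $t>0$ and $\lambda_c\le\lambda_a$.**

Second, fix a tap $a$. Discard the terms of degree two in $u$ that do not contain $u_a$, all of which are nonnegative, and use $b_c\le r$. With $p_a=b_a/\rho_a$, we obtain

$$J\ge r^2-\rho_ap_a^2+\rho_a(u_a-p_a)^2+2(\gamma u_a-r)\sum_{c\ne a}u_c. \tag{9}$$

Equality holds when $a$ is the only active tap.

### B. Stability of the Extrema

**Proposition 3:** Let $f$ be a stationary point of $J$.

1. If $f$ has two or more active taps, it is a saddle.
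2. If $a$ is its only active tap, then $u_a=p_a$. The point is a local minimum if $p_a>r/\gamma$, and a saddle otherwise.
3. If $f=0$, it is a local maximum when $\beta<2\rho_{i_l}$ for all $l<k$ (in particular when $k=1$), and a saddle otherwise.

*Proof:* A nonzero stationary point is not a local maximum, since adding energy $t$ to an active tap $a$ raises $J$ by $\rho_at^2$.

1) Two active taps have $\lambda_a=\lambda_c=0$, so the transfer (8) lowers $J$.

2) Condition (7) gives $u_a=p_a$. If $p_a>r/\gamma$, the last two terms of (9) vanish at $f$ and are nonnegative nearby, so $f$ is a local minimum. If $p_a\le r/\gamma$, then $a$ is old, since a new tap would have $p_a=r/\rho_a>r/\gamma$. Any new tap $c$ then has $\lambda_c=\gamma p_a-r\le0=\lambda_a$, and the transfer (8) lowers $J$.

3) On the axis of tap $a$, we have $J-r^2=\rho_au_a^2-2b_au_a$. For small $u_a>0$, this is negative if $b_a>0$, as for any new tap, and positive if $b_a\le0$. So the origin is a saddle if some $b_a\le0$. If all $b_a>0$, it is a local maximum, because $J=r^2-2\sum_a b_a|f_a|^2+O(\|f\|^4)$. ∎

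### C. The Separation Theorem

Define

$$\beta_*=\max_i\,2\rho_i\Big(1-\frac{\rho_i}{\gamma}\Big).$$

Assumption A8) implies $\beta>\beta_*$.

**Theorem 1:** Assume A1)–A7), and let $K\le P$.

1. If $\beta\ge\beta_*$, the hierarchical minima are exactly the families that satisfy (5) for $l=1,\dots,K$ with distinct sources $i_1,\dots,i_K$. For such a family, with $g_1,\dots,g_{k-1}$ fixed:
   - every stationary point of $\Phi_k$ with nonzero response is a saddle, unless it selects a source outside $\{i_1,\dots,i_{k-1}\}$;
   - the minimum $g_k$ has value $r^2(1-1/\rho_{i_k})$, and it is global exactly when $i_k$ has the least kurtosis among the sources outside that set.
2. If $\beta<\beta_*$ and $P\ge2$, then $\Phi_1,\Phi_2$ have a hierarchical minimum whose two filters select the same source.

*Proof:* Suppose (5) holds for $l<k$. By (7) and Proposition 3, the local minima of $\Phi_k$ are exactly the responses with one active tap $a$ and $u_a=p_a>r/\gamma$. All other nonzero stationary responses are saddles. Every new tap qualifies, with $p_a=r/\rho_a$. For an old tap,

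$$p_a=\frac r{\rho_a}\Big(1-\frac\beta{2\rho_a}\Big)>\frac r\gamma\iff\beta<2\rho_a\Big(1-\frac{\rho_a}\gamma\Big). \tag{10}$$

If $\beta\ge\beta_*$, no old tap qualifies. The minima are then exactly those of the form (5) with a new source, which completes the induction.

Their values follow from (6). Jensen's inequality in (3) gives

$$J\ge(\|f\|^2-r)^2, \tag{11}$$

so $J$ attains its infimum, at the local minima of least value.

If $\beta<\beta_*$, take a minimum $g_1$ that selects a source attaining the maximum in $\beta_*$. By (10), $\Phi_2$ has a local minimum selecting that source again. ∎

Since $2\rho(1-\rho/\gamma)\le\gamma/2$, the weight can be chosen without knowing the kurtoses. The value $\beta=3/2$ always suffices in the real case, and $\beta=1$ in the circular complex case.

### D. Convergence of the Mean Dynamics

**Corollary 1:** Assume A1)–A7) in the real case, with $K\le P$ and $\beta>\beta_*$. For Lebesgue-almost every initialization, the solution of (4) converges exponentially to separating filters that select $K$ distinct sources.

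*Proof:* See Appendix B. ∎

This statement concerns the mean equation (4), not the sample paths of the algorithm with a fixed step size.

## VI. EXAMPLES

Both examples use a real memoryless channel with $P=2$, $N=1$, and $r=1$.

*Example I:* For two binary sources, $\rho_1=\rho_2=1$ and $\beta_*=4/3$. If $z_1=s_1$, then

$$\Phi_2=1+u_1^2+u_2^2+6u_1u_2-(2-\beta)u_1-2u_2 .$$

The repeated solution $(u_1,u_2)=(1-\beta/2,0)$ is a local minimum for $\beta<4/3$ and a saddle for $4/3\le\beta<2$. At $\beta=4/3$, a Hessian test is inconclusive, whereas (8) gives $\Delta J=-4t^2$.

For $\beta\ge2$, which is A8), the repeated solution disappears and $\Phi_2$ increases with $u_1$. The origin is then a saddle rather than a maximum.

*Example II:* Replace the second source by a uniform four-level PAM source, for which $\rho_2=41/25$. The minima of $\Phi_1$ selecting the two sources have values $0$ and $16/41$. Both restore a source exactly, but only the first is global.

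## VII. CONCLUSION

For noise-free, left-invertible mixtures of independent, i.i.d., sub-Gaussian sources, the separation theorem of [1] follows from the quadratic polynomial (6). Sub-Gaussianity makes the cost strictly concave along every transfer of energy between two taps, and the penalty changes only the linear term. Mixtures are therefore never minima, and repeated sources are excluded exactly when $\beta\ge\beta_*$. The argument relies on every overall response being attainable, and it does not address noisy or undermodeled channels.

## APPENDIX A

### A. Proof of Lemma 1

We use the eigenvector argument behind the Popov–Belevitch–Hautus observability test [15]. A vector in $\ker\mathcal H$ is a list of numbers $s_i(n)$, $-d_i\le n<N$, for which (1) gives $y(0)=\dots=y(N-1)=0$. Put $D=\sum_i d_i$ and define the state

$$v(n)=\big(s_i(n-m)\big)_{1\le i\le P,\ 1\le m\le d_i}\in\mathbb C^D .$$

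Then $y(n)=H(0)s(n)+Cv(n)$ for a fixed matrix $C$. By A2), $H(0)$ has a left inverse $G$. Setting $F=-GC$ and $C'=H(0)F+C$, we obtain

$$s(n)=Fv(n),\qquad C'v(n)=0,\qquad 0\le n<N.$$

For any state $w$, write $w_{i,0}=(Fw)_i$, and define the linear shift $A$ by $(Aw)_{i,m}=w_{i,m-1}$. Then $v(n)=A^nv(0)$ and $C'A^nv(0)=0$ for $0\le n<N$. Since $N\ge D$, the Cayley–Hamilton theorem extends the last equality to all $n\ge0$.

Suppose $v(0)\ne0$. The span of the vectors $A^nv(0)$ is nonzero and invariant under $A$. It therefore contains an eigenvector $w$, with $Aw=\theta w$ and $C'w=0$. The first equation gives $w_{i,m}=\theta^{d_i-m}c_i$ for $0\le m\le d_i$, where the $c_i=w_{i,d_i}$ are not all zero. The second becomes

$$\sum_i c_i\sum_{m=0}^{d_i}h_i[m]\,\theta^{d_i-m}=0 .$$

For $\theta=0$, this contradicts A3). For $\theta\ne0$, it contradicts A2) at $q=1/\theta$. Hence $v(0)=0$, and $s(n)=FA^nv(0)=0$ for $0\le n<N$. ∎

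## APPENDIX B

### A. Proof of Corollary 1

We use two standard facts about an equilibrium of a smooth vector field.

- **F1)** If all eigenvalues of the Jacobian have negative real part, every trajectory converging to the equilibrium does so exponentially [16, Ch. 4].
- **F2)** If some eigenvalue has positive real part, the initial points of trajectories converging to the equilibrium form a null set. This follows from the center-stable manifold theorem [17, Th. III.7], by the argument used in [18].

Gao, Li, and Lu [19] use a similar stage-by-stage argument for a triangular eigenvector iteration.

*Reduction to responses.* The component of $g_k$ in $\ker\mathcal H^T$ is constant under (4), and

$$\dot f_k=-B\nabla_{f_k}\Phi_k,\qquad B=\mathcal H^T\mathcal H\succ0 .$$

The preimage of a null set under a linear surjection is null, so it suffices to treat this system.

*Curvature.* Assume (5) for $l<k$. By Proposition 2, $J$ has finitely many stationary points in the real case. At a local minimum, (9) gives quadratic growth, so the Hessian is positive definite.

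At any other stationary point, the descent path in Proposition 3 can be parametrized smoothly with a negative second derivative of $J$, so the Hessian has a negative eigenvalue. For a mixture, use $t$ in (8). At the origin, use the coefficient of a new tap. For a single old tap, put $t=\tau^2$ in (8), and note that $\beta>\beta_*$ gives $\lambda_c<0$.

Finally, $B\nabla^2J$ is similar to $B^{1/2}(\nabla^2J)B^{1/2}$. Its eigenvalues are thus real, with the same signs as those of $\nabla^2J$.

*Convergence.* Suppose inductively that, for almost every initialization, the first $k-1$ responses converge exponentially to a family (5). Fix such an initialization, and let $J$ be the criterion (6) defined by the limit. The penalty is a quadratic form in $f=f_k$ whose coefficients are polynomials in the earlier responses. Therefore

$$\dot f=-B\big(\nabla J(f)+R(t)f\big),\qquad \|R(t)\|\le C_1e^{-\delta t},$$

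for some $C_1,\delta>0$, with $R=0$ if $k=1$. Write $\|x\|_B^2=x^TBx$. The Cauchy–Schwarz inequality and (11) give

$$\frac{dJ}{dt}\le-\frac12\|\nabla J\|_B^2+\frac12\|Rf\|_B^2\le-\frac12\|\nabla J\|_B^2+C_2e^{-2\delta t}(1+J).$$

By Gronwall's inequality, $J$ stays bounded. By (11), $f$ is bounded and exists for all $t\ge0$. Integrating shows that $\|\nabla J\|_B^2$ is integrable in time. Its time derivative is bounded, so it tends to zero. The limit set of $f$ is connected and lies in the finite stationary set of $J$. Hence $f$ converges to a stationary point.

*Exclusion of the other limits.* The first $k$ equations form an autonomous system. Its Jacobian at the limit is block triangular, with diagonal blocks $-B\nabla^2_{f_l}\Phi_l$ for $l\le k$.

If the limit of $f$ is not a local minimum, the last block has a positive eigenvalue. There are finitely many possible limits $(f_1,\dots,f_k)$, so F2) confines this outcome to a null set. Otherwise, all blocks have negative eigenvalues, and F1) gives exponential convergence. By Theorem 1, the limit satisfies (5) with distinct sources. This completes the induction. ∎
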